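# Testing Juntas of Bounded Total Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether a function is a $k$-junta takes $\tilde\Theta(k^{3/2}/\epsilon)$ non-adaptive queries. We ask which juntas make the problem this hard. Our main result is that for functions of total influence at most $I$, the non-adaptive query complexity is
$$\tilde\Theta\Big(\min\Big\{\frac k\epsilon+\frac{I\sqrt k}{\epsilon^2},\ \frac{k^{3/2}}{\epsilon}\Big\}\Big).$$
In particular, for constant $\epsilon$, a nearly linear number of queries suffices for monotone functions and for polynomial threshold functions of constant degree.

We also show that the quadratic dependence on $1/\epsilon$ is necessary for monotone functions, where the complexity is $\tilde\Theta(\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\})$.

## 1 Introduction

A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$ relevant variables. A function is *$\epsilon$-far* from $k$-juntas if it differs from each of them on at least an $\epsilon$ fraction of the cube. A randomized algorithm *$\epsilon$-tests $k$-juntas on a class $\mathcal C$* if, for every $n$ and every input $f\in\mathcal C$,

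1. it accepts with probability at least $2/3$ when $f$ is a $k$-junta, and
2. it rejects with probability at least $2/3$ when $f$ is $\epsilon$-far from $k$-juntas.

The algorithm is *non-adaptive* if it chooses all its queries in advance.

The known non-adaptive testers work by finding sets of coordinates on which $f$ does not depend. Such a set has to miss all $k$ relevant variables, so it has density about $1/k$. Many natural functions withstand much larger perturbations, because their *total influence*
$$\mathbf I(f)=\sum_i\Pr_x[f(x)\ne f(x^{\oplus i})]$$
is far below $k$. A monotone $k$-junta, for example, has $\mathbf I(f)\le\sqrt k$. We determine how many queries this saves.

**Background.** Fischer, Kindler, Ron, Safra, and Samorodnitsky [12] gave a non-adaptive tester with $\tilde O(k^2/\epsilon)$ queries. Blais [3] reduced this to $\tilde O(k^{3/2}/\epsilon)$ by balancing a block test against a sampling test, and asked whether $\tilde O(k/\epsilon)$ is possible. Adaptive algorithms need only $O(k/\epsilon+k\log k)$ queries [4]. For non-adaptive algorithms, Chen, Servedio, Tan, Waingarten, and Xie [8] proved that the bound of [3] is optimal up to logarithmic factors.

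Ron and Tsur [20] studied the number of relevant variables under algebraic promises such as linearity. We know of no earlier improvement on [3] for monotone functions, or for functions of total influence $\sqrt k$.

**Our results and techniques.** In our results, $\tilde O$ and $\tilde\Theta$ hide only powers of $\log k$. Let
$$Q(k,I,\epsilon)=\min\Big\{\frac k\epsilon+\frac{I\sqrt k}{\epsilon^2},\ \frac{k^{3/2}}\epsilon\Big\}.$$

**Theorem 1.1.** *There is a non-adaptive algorithm with $\tilde O(Q(k,I,\epsilon))$ queries that accepts every $k$-junta of total influence at most $I$, and rejects every function $\epsilon$-far from $k$-juntas, each with probability at least $2/3$.*

The theorem assumes nothing about the influence of the far functions. It therefore gives a tester with $\tilde O(k/\epsilon^2)$ queries on any class whose $k$-juntas have total influence $\tilde O(\sqrt k)$. Examples are monotone and unate functions, polynomial threshold functions of constant degree [16], and intersections of $\mathrm{poly}(k)$ halfspaces [17].

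The algorithm keeps the two-test design of [3], but it looks for relevant variables rather than irrelevant sets. It moves many coordinates at once according to a random code, and reads the identity of a relevant one from the answers. This works when the function has many sensitive edges whose endpoints are otherwise stable.

To find such edges we use persistence and the robust form of Talagrand's inequality [21], both due to Khot, Minzer, and Safra [18]. The closest earlier use of these tools is by Chakrabarty and Seshadhri [7], who combined them with adaptive binary search to test monotonicity of low-influence functions.

Our next two results show that the algorithm is nearly optimal. In both, $k$ is sufficiently large, and $\epsilon_0$ and $C_0$ are positive absolute constants.

**Theorem 1.2.** *Let $2^{-k/2}\le\epsilon\le\epsilon_0$ and $I\ge C_0\,\epsilon\log(k/\epsilon)$. Non-adaptively $\epsilon$-testing $k$-juntas on functions of total influence at most $I$ requires $\Omega(Q(k,I,\epsilon)/\log k)$ queries.*

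The condition on $I$ is necessary up to the constant. When $I$ is a small multiple of $\epsilon\log(k/\epsilon)$, Friedgut's theorem [13] and the edge-isoperimetric inequality imply that no function in the class is $\epsilon$-far. Thus the bound $\tilde O(k/\epsilon)$ sought in [3] is attainable up to total influence about $\epsilon\sqrt k$, and no further.

**Theorem 1.3.** *Let $2^{-k/2}\le\epsilon\le\epsilon_0$. The non-adaptive query complexity of $\epsilon$-testing $k$-juntas on monotone functions is $\tilde\Theta(\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\})$.*

So monotonicity saves a factor of about $\sqrt k$ for constant $\epsilon$, and essentially nothing once $\epsilon\le1/\sqrt k$.

The lower bounds use hidden address variables, as in [8], and encode the number of relevant variables as a Gap-Hamming instance. Gap-Hamming was used for testing lower bounds in [5], and its analysis by strong data processing follows [14].

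The monotone construction is a two-level random DNF, descended from [22, 2, 9]. It faces a new obstacle: the influences of a monotone function are its degree-one Fourier coefficients, so a query can carry information about all of them at once. We suppress this information by giving each inner DNF a random, log-normal size.

**Organization.** Section 2 collects the tools we need. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. Section 5 lists open problems.

## 2 Preliminaries

**Notation.** We identify a binary string with the set of its ones. We write $\mathrm{dist}$ for Hamming distance, $x^{\oplus i}$ for $x$ with bit $i$ flipped, and $H_s$ for the $s$th harmonic number.

**Variation.** The *variation* $\mathrm{Vr}_f(S)$ is the probability that $f$ changes when the coordinates in $S$ of a uniform input are resampled. It is monotone and subadditive in $S$ [12], and $\mathbf I(f)=2\sum_i\mathrm{Vr}_f(\{i\})$. A function that ignores $S$ is at distance at least $\mathrm{Vr}_f(S)/2$ from $f$.

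**Fact 2.1 (Blais, Weinstein, and Yoshida [6, Lemma 2]).** *There is an integer $c\ge1$ such that the following holds. Let $f$ be $\epsilon$-far from $k$-juntas, and partition $[n]$ at random into $ck^2$ blocks. With probability at least $5/6$, the complement of every union of $k$ blocks has variation at least $\epsilon/4$.*

**Isoperimetry.** An edge of the cube is *sensitive* if the function differs at its endpoints. The next lemma is the robust Talagrand inequality of [18]. We prove it in the form we need, by the method of Eldan, Kindler, Lifshitz, and Minzer [10].

**Lemma 2.2.** *Let $g:\{0,1\}^s\to\{0,1\}$ and $S\subseteq[s]$. Assign each sensitive edge with direction in $S$ to one of its endpoints, and let $d(z)$ count the edges assigned to $z$. Then $\mathbf E\sqrt{d(z)}\ge\mathrm{Vr}_g(S)/2$.*

*Proof.* Let $\Phi=(-1)^g$, and let $D(z)$ be the set of directions of the edges assigned to $z$. Let $\phi$ be a restriction of $\Phi$ to a subcube with free coordinates $R\subseteq S$. For $z$ uniform in this subcube and $j\in R$, we have $|\hat\phi(j)|\le2\Pr[j\in D(z)]$. By Parseval's identity and convexity of the Euclidean norm,
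$$\sum_{j\in R}\hat\phi(j)^2\le\Big(\sum_{j\in R}\hat\phi(j)^2\Big)^{1/2}\le2\,\mathbf E\sqrt{|D(z)\cap R|}.$$
Put each element of $S$ in $R$ independently with probability $p$, and fix the other coordinates uniformly. Averaging gives
$$\sum_T\hat\Phi(T)^2\,|T\cap S|\,p(1-p)^{|T\cap S|-1}\le2\sqrt p\ \mathbf E\sqrt d .$$
Divide by $p$ and integrate over $(0,1)$. The left side becomes $\sum_{T\cap S\ne\emptyset}\hat\Phi(T)^2=2\mathrm{Vr}_g(S)$, and the right side becomes $4\,\mathbf E\sqrt d$. $\square$

**Information.** We write $\mathrm{MI}$ for mutual information in nats, and $h^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. The following facts are standard [19].

- $h$ is a metric, and $h^2$ is at most twice the total variation distance.
- $h^2$ is jointly convex, is subadditive over independent components, and does not increase under processing.
- Poisson laws with means $a$ and $b$ have $h^2\le(\sqrt a-\sqrt b)^2$.
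- Normal laws with variance $\delta^{-2}$ and means differing by $p$ have $h^2\le p^2\delta^2/4$.

**Fact 2.3.** *Let $\alpha$ be uniform in $\{0,1\}^m$, and let $Y$ have law $P^\alpha$ given $\alpha$.*

(i) $\mathrm{MI}(\alpha;Y)\le\sum_j\mathbf E_\alpha\, h^2(P^\alpha,P^{\alpha^{\oplus j}})$.

(ii) *(Strong data processing [1, 19].) If $\beta$ is obtained from $\alpha$ by flipping each bit independently with probability $(1-\rho)/2$, using fresh randomness, then $\mathrm{MI}(\beta;Y)\le\rho^2\,\mathrm{MI}(\alpha;Y)$.*

For (i), independence of the bits gives $\mathrm{MI}(\alpha;Y)\le\sum_j\mathrm{MI}(\alpha_j;Y\mid\alpha_{-j})$. Each term is then bounded using $\mathrm{KL}(P\,\|\,\frac{P+P'}2)\le\frac12\sum\frac{(P-P')^2}{P+P'}\le h^2(P,P')$.

## 3 The Algorithm

Let $k\ge2$ and $L=\lceil C\log_2k\rceil$, where $C$ is a sufficiently large constant. Raising $I$ to $\epsilon\sqrt k$ at most doubles $Q$. If $I>\epsilon k/(128L)$, the tester of [3] already proves Theorem 1.1. So we assume
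$$\epsilon\sqrt k\le I\le\frac{\epsilon k}{128L}.\tag{1}$$
With $c$ as in Fact 2.1, set
$$s=ck^2,\qquad t_0=\Big\lfloor\frac{\epsilon\sqrt s}{128LI}\Big\rfloor,\qquad\gamma=\frac{\epsilon^2}{2^{14}L^2I},\qquad N=\Big\lceil\frac{10^6L^5\sqrt k}{\gamma}\Big\rceil .$$
By (1), $1\le t_0\le\sqrt s\le s/k$. The *scales* are the numbers $t_0,2t_0,4t_0,\dots$ that do not exceed $s/\sqrt k$. There are at most $L$ of them, and the largest, $t_1$, exceeds $s/(2\sqrt k)$.

Section 3.1 describes the basic experiment. Sections 3.2 and 3.3 build two tests from it, and Section 3.4 combines them.

### 3.1 The Probe

Fix a partition of $[n]$ into blocks $B_1,\dots,B_s$. A block is *relevant* if it contains a relevant variable.

A *site* is a triple $\omega=(x,y,z)$ with $x,y\in\{0,1\}^n$ and $z\in\{0,1\}^s$. Let $F(\omega)$ be the value of $f$ on the string that agrees on $B_j$ with $x$ if $z_j=0$ and with $y$ if $z_j=1$. Write $\omega^j$ for $\omega$ with $z_j$ flipped. The sites thus form a disjoint union of $s$-dimensional cubes.

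A *step* picks $j\in[s]$ uniformly and flips $z_j$ with probability $1/2$. Let $\mathrm{ns}(t)$ be the probability that $F$ differs at the two ends of a $t$-step walk from a uniform site. The uniform distribution is stationary, so $\mathrm{ns}$ is subadditive. Hence
$$\mathrm{ns}(t)\le t\cdot\mathrm{ns}(1)=\frac t{2s}\sum_j\mathrm{Vr}_f(B_j)\le\frac{t\,\mathbf I(f)}{4s}.\tag{2}$$

The probe in Fig. 1 takes a list of blocks, possibly with repetitions, and makes $L+1$ queries.

> **Probe**$(j_0,\dots,j_t)$
> 1. Choose a uniform site $\omega$ and independent uniform codewords $c_0,\dots,c_t\in\{0,1\}^L$.
> 2. For $r\in[L]$, obtain $\omega_r$ from $\omega$ by flipping $z_{j_i}$ once for each $i$ with $c_i(r)=1$. Let $a(r)=F(\omega_r)\oplus F(\omega)$.
> 3. If $a\neq0$ and $a=c_i$ for exactly one $i$, *name* position $i$ and block $j_i$.

**Fig. 1.** The probe.

**Lemma 3.1.** *Suppose $\mathbf I(f)\le I$ and $t\le s$. A probe on $t+1$ independent uniform blocks names an irrelevant block with probability at most $sLI2^{-L}$.*

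*Proof.* Condition on the list. If $j_i$ is irrelevant, then $a$ is independent of $c_i$, so $\Pr[a=c_i\ne0]=2^{-L}\Pr[a\ne0]$. Summing over positions and averaging over lists bounds the probability by $(t+1)2^{-L}\cdot L\,\mathrm{ns}(t+1)$. Now apply (2). $\square$

A site is *$t$-persistent* if a $t$-step walk from it ends at a different value of $F$ with probability at most $1/(4L)$.

**Lemma 3.2.** *Suppose $F(\omega)\ne F(\omega^j)$ and both sites are $t$-persistent, where $t\le s$. Let $j_i=j$, and let the other $t$ blocks be independent and uniform. Given that the probe chooses $\omega$, it names position $i$ with probability at least $1/2$.*

*Proof.* Flips commute. So $\omega_r$ is the end of a $t$-step walk, from $\omega$ if $c_i(r)=0$ and from $\omega^j$ if $c_i(r)=1$. By a union bound, $a=c_i$ with probability at least $3/4$. The probability that $c_i$ is zero or equals another codeword is at most $(t+1)2^{-L}\le1/4$. $\square$

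Let $\tau(\omega)$ be the largest scale $t$ such that $\omega$ is persistent at every scale up to $t$. If $\omega$ is not $t_0$-persistent, let $\tau(\omega)=0$. For a scale $t$ and a block $j$, define
$$b_t(j)=\Pr_\omega\big[F(\omega)\ne F(\omega^j),\ \tau(\omega)\ge t,\ \tau(\omega^j)\ge t\big],\qquad w_j=\frac1s\sum_{t}t\,b_t(j),$$
where the sum is over scales. The *weight* $w_j$ plays the role that the variation of a coordinate plays in [3]. Call a block *$l$-heavy* if $w_j\ge\gamma/(lL)$.

### 3.2 The Naming Test

The first test, shown in Fig. 2, detects a small excess of heavy blocks by finding all of them.

> **NamingTest**
> 1. Repeat $N$ times: choose a uniform scale $t$, and probe $t+1$ independent uniform blocks.
> 2. **Reject** if more than $k$ distinct blocks are named. Otherwise **accept**.

**Fig. 2.** The naming test.

This test accepts a $k$-junta unless some probe names an irrelevant block.

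**Proposition 3.3 (Soundness).** *If $1\le l\le\sqrt k$ and there are $k+l$ blocks that are $l$-heavy, then NamingTest rejects with probability at least $0.98$.*

*Proof.* A probe names at most one position. By Lemma 3.2, it therefore names a given $l$-heavy block $j$ with probability at least
$$\frac1L\sum_t\frac{t+1}s\cdot\frac{b_t(j)}2\ge\frac{w_j}{2L}\ge\frac{\gamma}{2L^2\sqrt k}\ge\frac LN.$$
So any fixed $k+1$ of these blocks are all named, except with probability $(k+1)e^{-L}$. $\square$

### 3.3 The Pool Test

A larger excess can be detected in a random sample of blocks. The second test, shown in Fig. 3, draws such a sample and confines all its probes to it. Its parameter $\lambda\in(\sqrt k/2,\,k]$ is a guess for the excess.

> **PoolTest**$(\lambda)$
>
> *Parameters:* $M=\lceil128Lsk/\lambda^2\rceil$ and $\theta=M(k+\lambda/2)/s$. A scale is *permitted* if it is at most $M/(10L)$.
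> 1. Fill $M$ positions with independent uniform blocks. This list is the *pool*.
> 2. Repeat $N$ times: choose a uniform permitted scale $t$, and probe a uniform set of $t+1$ positions of the pool.
> 3. **Reject** if more than $\theta$ distinct positions of the pool are named. Otherwise **accept**.

**Fig. 3.** The pool test.

The scale $t_0\le s/k$ is always permitted. Also $M\le258Ls\sqrt k/\lambda\le516Ls$.

**Proposition 3.4 (Completeness).** *If $f$ is a $k$-junta, the probability that PoolTest rejects without naming an irrelevant block is at most $e^{-L}$.*

*Proof.* The number of positions holding relevant blocks is dominated by $\mathrm{Bin}(M,k/s)$. By Chernoff's bound it exceeds $\theta$ with probability at most $\exp(-M\lambda^2/(12sk))\le e^{-L}$. $\square$

**Proposition 3.5 (Soundness).** *If there are $k+l$ blocks that are $l$-heavy and $\lambda\le\min\{l,k\}<2\lambda$, then PoolTest$(\lambda)$ rejects with probability at least $0.98$.*

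*Proof.* Call a position heavy if it holds an $l$-heavy block, and let $Z$ count the heavy positions. By Chernoff's bound, $Z\ge(1-\frac\lambda{8k})M(k+l)/s$ except with probability $e^{-L}$. In that case $Z\ge M(k+3\lambda/4)/s\ge\theta+1$ and $Z\ge Ml/(2s)$. Since $\theta+1\le2Mk/s$,
$$\frac{\theta+1}Z\le\min\Big\{1,\frac{4k}l\Big\}\le\frac{8\lambda}l.\tag{3}$$

We next show that a typical pool lets every heavy position be named. Fix a position and condition on its holding the heavy block $j$. Choose a scale $t$ with $t\,b_t(j)\ge sw_j/L$, and let $t'$ be the largest permitted scale that is at most $t$. Since $t\lambda\le s\sqrt k$,
$$\frac{t'}M\ge\min\Big\{\frac tM,\frac1{20L}\Big\}\ge\frac{t\lambda}{258Ls\sqrt k}.$$

Consider the probability that this position is named when it is probed with $t'$ given companions, conditioned on the site lying in the event that defines $b_t(j)$. This is a symmetric $[0,1]$-valued function of the companions. By Lemma 3.2 its mean is at least $1/2$. Its average over all $t'$-subsets of the other $M-1$ positions is a U-statistic. By Hoeffding's inequality for U-statistics [15], this average is below $1/4$ with probability at most
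$$\exp\big(-2\lfloor(M-1)/t'\rfloor(1/4)^2\big)\le e^{-L}.$$

Take a union bound over positions. Except with probability $(M+1)e^{-L}$, the pool satisfies (3), and each probe names each heavy position with probability at least
$$\frac1L\cdot\frac{t'}M\cdot\frac{b_t(j)}4\ \ge\ \pi:=\frac{\lambda\gamma}{1032L^4\,l\sqrt k}.$$

Fix such a pool. Once $i$ heavy positions have been named, the next probe names a new one with probability at least $(Z-i)\pi$. The expected number of probes needed to name $\lfloor\theta\rfloor+1$ of them is thus at most
$$\sum_{i=0}^{\lfloor\theta\rfloor}\frac1{(Z-i)\pi}\le\frac{\theta+1}Z\cdot\frac{H_Z}\pi\le\frac{8256L^5\sqrt k}\gamma\le\frac N{100}.$$
The first inequality holds because the sum uses the smallest terms of $H_Z$. The second uses (3) and $H_Z\le L$. Markov's inequality finishes the proof. $\square$

### 3.4 The Junta Test

The following structural lemma shows that one of the two tests applies to every far function that is not too sensitive to noise.

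**Lemma 3.6.** *Suppose the partition satisfies the conclusion of Fact 2.1 and $\mathrm{ns}(t_0)\le t_0I/s$. Then for some $l\ge1$ there are $k+l$ blocks that are $l$-heavy.*

*Proof.* Let $S$ consist of all blocks except $k$ of largest weight, and let $W=\sum_{j\in S}w_j$. If the conclusion fails, then $W<\sum_{l\le s}\gamma/(lL)\le\gamma$. We show that this is impossible.

Resampling $z_S$ at a uniform site resamples the blocks in a uniform subset $S'\subseteq S$. The sets $S'$ and $S\setminus S'$ have the same distribution. By subadditivity, the variation of $S$ in $F$, averaged over the cubes, is at least $\frac12\mathrm{Vr}_f(\bigcup_{j\in S}B_j)\ge\epsilon/8$.

Assign each sensitive edge with direction in $S$ to an endpoint with the smaller value of $\tau$. Lemma 2.2 and the definition of the weights give
$$\mathbf E\sqrt d\ge\epsilon/16\qquad\text{and}\qquad\mathbf E[d\tau]\le sW/2.$$

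By subadditivity, $\mathrm{ns}(t)\le tI/s$ at every scale. So at most a $4LtI/s$ fraction of sites fail to be $t$-persistent. We split $\mathbf E\sqrt d$ into three parts.

- Since $d\le s$, sites with $\tau=0$ contribute at most $\sqrt s\cdot4Lt_0I/s\le\epsilon/32$.
- Since $\sqrt d\le d$, sites with $\tau=t_1$ contribute at most $\mathbf E[d\tau]/t_1\le\sqrt k\,W$.
- For a scale $t<t_1$, a site with $\tau=t$ is not $2t$-persistent, so $\Pr[\tau=t]\le8LtI/s$. Hence $\mathbf E[\tau^{-1};\,0<\tau<t_1]\le8L^2I/s$. By Cauchy–Schwarz, these sites contribute at most $\sqrt{(sW/2)(8L^2I/s)}=2L\sqrt{WI}$.

Therefore $\sqrt k\,W+2L\sqrt{WI}\ge\epsilon/32$. But $W<\gamma$ and $I\ge\epsilon\sqrt k$ make each term smaller than $\epsilon/64$. $\square$

> **LowInfluenceJuntaTest**$(f,k,I,\epsilon)$
> 1. Partition $[n]$ at random into $s$ blocks.
> 2. Run $\lceil100s/(t_0I)\rceil$ independent $t_0$-step walks from uniform sites, querying their ends. **Reject** if $F$ differs at the ends of more than a $t_0I/(2s)$ fraction of them.
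> 3. Run NamingTest.
> 4. Run PoolTest$(\lambda)$ for each $\lambda\in\{k,k/2,k/4,\dots\}$ with $\lambda>\sqrt k/2$.
> 5. **Accept** if nothing has rejected.

**Fig. 4.** The full algorithm.

**Theorem 1.1 (restated).** *There is a non-adaptive algorithm with $\tilde O(Q(k,I,\epsilon))$ queries that accepts every $k$-junta of total influence at most $I$, and rejects every function $\epsilon$-far from $k$-juntas, each with probability at least $2/3$.*

*Proof.* We use the algorithm in Fig. 4. No query depends on an answer. Step 2 makes $O(Lk/\epsilon)$ queries. Steps 3 and 4 make $O(LN)$ probes, and hence $O(L^9I\sqrt k/\epsilon^2)$ queries. By (1) the total is $\tilde O(Q)$.

Let $f$ be a $k$-junta with $\mathbf I(f)\le I$. By (2) and Chernoff's bound, Step 2 rejects with probability at most $0.01$. By Lemma 3.1 and (1), some probe names an irrelevant block with probability
$$O(LN\cdot sLI2^{-L})=O(L^9k^{9/2}2^{-L})\le0.01.$$
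By Proposition 3.4, all other rejections have total probability at most $Le^{-L}$.

Now let $f$ be $\epsilon$-far from $k$-juntas. With probability at least $5/6$ the partition is as in Fact 2.1. If $\mathrm{ns}(t_0)>t_0I/s$, then Step 2 rejects with probability at least $0.98$ by Chernoff's bound. Otherwise, take $l$ from Lemma 3.6. If $l\le\sqrt k$, Proposition 3.3 applies. If $l>\sqrt k$, Proposition 3.5 applies to one of the values of $\lambda$ in Step 4. The algorithm rejects with probability at least $\frac56\cdot0.98>\frac23$. $\square$

## 4 The Lower Bounds

Let $m$ be the largest integer with $3+\frac52m-8\sqrt m\le k$, so that $k/3\le m\le k$. In this section, $L=200\ln m$ and $p=1/\sqrt m$.

Both lower bounds are built from random functions $g(v,u)$ with $v,u\in\{0,1\}^m$. A list of points $(v_i,u_i)_{i\le q}$ is *tied* if $q\le m^2$ and
$$\mathrm{dist}(u_i,u_{i'})\le6\,\mathrm{dist}(v_i,v_{i'})+L\qquad\text{for all }i,i'.$$
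Let $P$ be the law of $(g(v_i,u_i))_{i\le q}$. Let $P_j$ be the same law after bit $j$ of every $u_i$ is overwritten by $1$. The *exposure* of the list is $\sum_jh^2(P,P_j)$.

**Definition 4.1.** *A random function $g$ is a $(\sigma,\eta)$-gadget if*

(i) *with probability $1-o(1)$, every set of at least $\sqrt m$ coordinates of $u$ has variation at least $\sigma$ in $g$, and*

(ii) *every tied list of $q$ points has exposure at most $\eta q$.*

### 4.1 From Gadgets to Hard Instances

Take $3m+3$ coordinates, consisting of three selectors $z_1,z_2,z_3$ and $m$ triples. Choose one coordinate uniformly from each triple, and let $v$ be the string of their values. Label the other two coordinates of each triple $0$ and $1$. For $\alpha\in\{0,1\}^m$, let $u^\alpha$ be the string whose $j$th bit is the value of the coordinate labelled $\alpha_j$ in triple $j$.

Given $\alpha,\beta$ and independent copies $g_1,g_2,g_3$ of a gadget, define
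$$f=\big(z_1\wedge g_1(v,u^\alpha)\big)\vee\big(z_2\wedge g_2(v,u^\beta)\big)\vee\big(z_3\wedge g_3(u^\beta,v)\big).\tag{4}$$

**Lemma 4.2.** *Let $g$ be a $(\sigma,\eta)$-gadget with $\eta\ge1/m$. Suppose that for all $\alpha,\beta$, the function (4) lies in $\mathcal C$ with probability $1-o(1)$. Then non-adaptively $(\sigma/16)$-testing $k$-juntas on $\mathcal C$ requires $\Omega(m/\eta)$ queries.*

*Proof.* Let $\alpha$ be uniform. In $\mathcal D_{no}$, let $\beta$ be independent and uniform. In $\mathcal D_{yes}$, obtain $\beta$ as in Fact 2.3(ii) with $\rho=20/\sqrt m$. The function $f$ reads the selectors and $2m+\mathrm{dist}(\alpha,\beta)$ other coordinates.

Under $\mathcal D_{yes}$, Hoeffding's bound gives $\mathrm{dist}(\alpha,\beta)\le m/2-8\sqrt m$ except with probability $e^{-8}$. Then $f$ is a $k$-junta.

Under $\mathcal D_{no}$, except with probability $e^{-8}$, the function reads at least $\frac52m-2\sqrt m\ge k+3\sqrt m$ coordinates of the triples. Any $k$-junta then ignores a set $S$ of at least $\sqrt m$ coordinates within one of $u^\alpha$, $u^\beta$, $v$. That string is the second argument of some $g_r$, and $f=g_r$ when $z$ is the $r$th unit vector. When the three copies satisfy (i), it follows that $\mathrm{Vr}_f(S)\ge\sigma/8$. So $f$ is $(\sigma/16)$-far from $k$-juntas.

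A tester therefore yields a fixed list of $q$ queries whose answers under the two distributions are at total variation distance at least $0.3$. We may assume $q\le m^2$.

Suppose two queries differ in $D$ triples. Their $u^\alpha$-parts differ in at most $D$ places. If $D\ge L$, then by Chernoff's bound their $v$-parts differ in at least $D/6$ places, except with probability $e^{-D/24}\le m^{-8}$. So with probability $1-o(1)$ over the choice of the coordinates of $v$, the list $(v_i,u_i^\alpha)_i$ is tied for every $\alpha$. Fix such a choice, and fix $g_2$ and $g_3$.

The answers are now determined by $\beta$ and $Y=(g_1(v_i,u_i^\alpha))_i$. Changing $\alpha_j$ does not change the overwritten law $P^\alpha_j$. Fact 2.3(i) and the triangle inequality give
$$\mathrm{MI}(\alpha;Y)\le4\,\mathbf E_\alpha\sum_jh^2(P^\alpha,P_j^\alpha)\le4\eta q.$$
The law of $(\beta,Y)$ under $\mathcal D_{no}$ is the product of its marginals under $\mathcal D_{yes}$. The KL divergence of the yes-law from the no-law is therefore $\mathrm{MI}(\beta;Y)$, which is at most $1600\eta q/m$ by Fact 2.3(ii). By Pinsker's inequality, $q=\Omega(m/\eta)$. $\square$

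### 4.2 A Gadget of Bounded Influence

The first gadget is essentially the construction of [8] with a shorter address.

**Lemma 4.3.** *For every integer $\ell\in[\sqrt m,m]$ there is a $(1/4,\ O(L\sqrt m/\ell))$-gadget that has total influence at most $3\ell$ with probability $1-o(1)$.*

*Proof.* Choose a uniform $\ell$-set $A\subseteq[m]$. For each *address* $a\in\{0,1\}^A$, independently choose a uniform bit $c_a$ and a set $S_a\subseteq[m]$ that contains each element independently with probability $p$. Let
$$g(v,u)=c_a\oplus\bigoplus_{j\in S_a}u_j,\qquad\text{where }a=v_A.$$
The total influence is at most $\ell+2^{-\ell}\sum_a|S_a|$, which is at most $3\ell$ with probability $1-o(1)$.

A set $S$ of size at least $\sqrt m$ meets each $S_a$ with probability at least $1-1/e$. It therefore meets at least half of them, except with probability $e^{-\Omega(2^\ell)}$. A union bound over $S$ proves (i).

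For (ii), fix a tied list. Except with probability $q^2e^{-L}$, any two points with the same address have $\mathrm{dist}(v_i,v_{i'})\le Lm/\ell$, and hence $\mathrm{dist}(u_i,u_{i'})\le7Lm/\ell$. By convexity we may condition on $A$. The exceptional choices add at most $2mq^2e^{-L}$ to the exposure.

Group the points by address. If bit $j$ of $u$ is constant on a group, the effect of overwriting it is absorbed by $c_a$. Otherwise, the group's answers change only if $j\in S_a$, which has probability $p$. A group of $r$ points has at most $7rLm/\ell$ non-constant bits. So the exposure is $O(p\cdot qLm/\ell)=O(qL\sqrt m/\ell)$. $\square$

### 4.3 A Monotone Gadget

Fix $\delta\in[p,1]$, and let $p'=p/\delta\le1$ and $\kappa=\lceil\sqrt m\rceil$.

An *inner DNF* is drawn as follows. Choose a normal variable $G$ with mean $0$ and variance $\delta^{-2}$. For each $V,U\subseteq[m]$, independently include the monotone term "$V\subseteq v$ and $U\subseteq u$" a Poisson number of times, with mean
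$$\Lambda(V,U)=e^{G-(p'+p)m/2}\,(e^{p'}-1)^{|V|}\,(e^p-1)^{|U|}.$$
The *mass* of a collection of terms is the sum of their means. The terms satisfied by $(v,u)$ have mass
$$\mu(v,u)=\exp\big(G+p'(|v|-m/2)+p(|u|-m/2)\big).\tag{5}$$

For $a\in[2^\kappa]$, independently choose a uniform $\kappa$-set $T_a\subseteq[m]$ and an inner DNF $\varphi_a$. The *band* is the set of $v$ with $\big||v|-m/2\big|\le\sqrt m$. Let $g=0$ below the band, let $g=1$ above it, and inside it let
$$g(v,u)=\bigvee_{a:\ T_a\subseteq v}\varphi_a(v,u).$$
This function is monotone. For $v$ in the band,
$$\Pr[T_a\subseteq v]=\prod_{i<\kappa}\frac{|v|-i}{m-i}=\Theta(2^{-\kappa}).\tag{6}$$

**Lemma 4.4.** *The function $g$ satisfies Definition 4.1(i) with $\sigma=c_0\delta$, for an absolute constant $c_0\in(0,1]$.*

*Proof.* Fix $S$ with $|S|\ge\sqrt m$. Let $(v,u)$ be uniform, and obtain $u'$ by resampling $u$ on $S$. With probability at least $1/2$, the following all hold: $v$ is in the band, both $|u|$ and $|u'|$ are within $2\sqrt m$ of $m/2$, and $|u\setminus u'|\ge\sqrt m/8$. Fix such a triple.

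By (6), with probability $\Omega(1)$ exactly one $T_a$ is contained in $v$. Since $p'\big||v|-m/2\big|\le1/\delta$, the variable $G$ of $\varphi_a$ satisfies $G+p'(|v|-m/2)\in[0,1]$ with probability $\Omega(\delta)$. Then $\mu(v,u)$ and $\mu(v,u')$ lie in $[e^{-2},e^3]$.

The terms satisfied by $(v,u)$ but not by $(v,u')$ have mass $\mu(v,u)(1-e^{-p|u\setminus u'|})=\Omega(1)$. Disjoint collections of terms are independent. So with probability $\Omega(1)$ we have $\varphi_a(v,u)=1$ and $\varphi_a(v,u')=0$. Thus $\mathbf E\,\mathrm{Vr}_g(S)\ge2c_0\delta$ for some constant $c_0$.

Replacing one pair $(T_a,\varphi_a)$ changes $\mathrm{Vr}_g(S)$ by at most $2^{1-\kappa}$. By McDiarmid's inequality, $\mathrm{Vr}_g(S)<c_0\delta$ with probability $\exp(-\Omega(\delta^22^\kappa))=o(2^{-m})$. Take a union bound over $S$. $\square$

The next lemma is the main estimate. A change in the weight of $u$ that is common to all points is hidden by $G$. Beyond that, a point is informative with probability about $\delta$, and an informative point has exposure about $\delta$.

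**Lemma 4.5.** *Consider a tied list of $r$ points in which any two $u$-parts are at distance $O(L\sqrt m)$. Its exposure with respect to a single inner DNF is $O(L^3\delta^2r)$.*

*Proof.* Fix a reference point $(v_0,u_0)$ in the list. Let $P'_j$ be the law of the answers when bit $j$ of every $u_i$ is overwritten by $u_{0,j}$.

*Step 1: comparing $P'_j$ with $P_j$.* The two laws are equal if $u_{0,j}=1$. Suppose $u_{0,j}=0$. When bit $j$ is $0$ at every point, only terms with $j\notin U$ matter. When it is $1$ at every point, each such term is equivalent to $(V,U\cup\{j\})$, and the two together have mass $e^p\Lambda(V,U)$. So the two laws differ exactly by a shift of $G$ by $p$. Hence
$$\sum_jh^2(P'_j,P_j)\le m\,p^2\delta^2/4=\delta^2/4.$$

*Step 2: restricting to live points.* It remains to bound $\sum_jh^2(P,P'_j)$. By convexity we may condition on $G$. Write $\mu_i=\mu(v_i,u_i)$, and call $i$ *live* if $e^{-L}\le\mu_i\le L$. By (5), each point is live with probability at most $L\delta$ over $G$.

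Overwriting a bit changes $\mu_i$ by a factor of at most $e^p\le2$. So under both $P$ and $P'_j$, a point that is not live gives the same fixed answer, except with probability $e^{-L/2}$. We discard these points, at the cost of a constant factor and an additive $O(mre^{-L/2})$.

For each $V$, let $C_V$ be the set of live $i$ with $V\subseteq v_i$. If $C_V$ is nonempty, choose a leader $i_V\in C_V$. For nonempty $R\subseteq C_V$, count the included terms $(V,U)$ whose set of satisfying live points is exactly $R$. These counts are independent Poisson variables, and they determine the live answers. Write $\nu_V(R)$ and $\nu'_{V,j}(R)$ for their means under $P$ and $P_j'$. It suffices to bound
$$X=\sum_j\sum_V\big\|\sqrt{\nu_V}-\sqrt{\nu'_{V,j}}\big\|_2^2 .$$

*Step 3: comparing the means.* For $i\in C_V$, let $\mu_{i,V}=\sum_{U\subseteq u_i}\Lambda(V,U)$. Let $\nu^*_{V,j}$ be the vector of means when bit $j$ is overwritten by the leader's bit $u_{i_V,j}$.

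In passing from $\nu_V$ to $\nu^*_{V,j}$, a term changes its set $R$ only if $j\in U$ and $U\setminus\{j\}\subseteq u_i$ for some $i\in C_V$ with $u_{i,j}\ne u_{i_V,j}$. For a given $i$, such terms have mass at most $(e^p-1)\mu_{i,V}\le2p\mu_{i,V}$. So
$$\big\|\sqrt{\nu_V}-\sqrt{\nu^*_{V,j}}\big\|_2^2\le\|\nu_V-\nu^*_{V,j}\|_1\le4p\sum_{i\in C_V:\ u_{i,j}\ne u_{i_V,j}}\mu_{i,V}.$$

The vectors $\nu^*_{V,j}$ and $\nu'_{V,j}$ are equal if $u_{i_V,j}=u_{0,j}$. Otherwise one is $e^p$ times the other, as in Step 1, and the smaller has total mass at most $\sum_{i\in C_V}\mu_{i,V}$. In that case
$$\big\|\sqrt{\nu^*_{V,j}}-\sqrt{\nu'_{V,j}}\big\|_2^2\le p^2\sum_{i\in C_V}\mu_{i,V}.$$

Summing over $j$ and $V$ gives
$$X\le\sum_{i\text{ live}}\ \sum_{V\subseteq v_i}\mu_{i,V}\Big(8p\,\mathrm{dist}(u_i,u_{i_V})+2p^2\,\mathrm{dist}(u_{i_V},u_0)\Big).\tag{7}$$

*Step 4: leaders are close.* The second term in the parentheses is $O(p^2L\sqrt m)=O(L\delta)$.

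For the first term, fix a live $i$. The weights $\mu_{i,V}/\mu_i$ describe a random subset $V$ of $v_i$ that contains each element independently with probability $1-e^{-p'}$. Thus $\Pr[V\subseteq v_{i'}]=e^{-p'|v_i\setminus v_{i'}|}$. Except with probability $re^{-L}$, every $i'\in C_V$ has $|v_i\setminus v_{i'}|\le L/p'$.

Since $i$ and $i'$ are both live, (5) also gives
$$p'\big||v_i|-|v_{i'}|\big|\le2L+p\,\mathrm{dist}(u_i,u_{i'})=O(L).$$
Hence $\mathrm{dist}(v_i,v_{i'})=2|v_i\setminus v_{i'}|+|v_{i'}|-|v_i|=O(L/p')$. The list is tied, so $\mathrm{dist}(u_i,u_{i_V})=O(L/p')$, and the first term is $O(Lp/p')=O(L\delta)$. The exceptional sets $V$ add $O(mre^{-L})$ to its average, which is negligible.

As $\mu_i\le L$, each live point contributes $O(L^2\delta)$ to (7). The expected number of live points is at most $L\delta r$. $\square$

**Lemma 4.6.** *The function $g$ is a $(c_0\delta,\ O(L^3\delta^2))$-gadget.*

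*Proof.* Property (i) is Lemma 4.4. For (ii), fix a tied list of $q$ points, and let $K_a$ be the set of its points in the band with $T_a\subseteq v_i$. By (6), $\mathbf E\sum_a|K_a|=O(q)$.

If two points of the band have $\mathrm{dist}(v_i,v_{i'})\ge(L+2)\sqrt m$, then $|v_i\cap v_{i'}|\le(m-L\sqrt m)/2$. They lie in a common $K_a$ with probability at most $(1-L/\sqrt m)^\kappa\le e^{-L}$. So except with probability $q^2e^{-L}$, every $K_a$ satisfies the hypothesis of Lemma 4.5.

Given the sets $T_a$, the values of the different $\varphi_a$ on their sets $K_a$ are independent. They determine the values of $g$, in the same way before and after a bit of $u$ is overwritten. Convexity and subadditivity of $h^2$ bound the exposure by $O(L^3\delta^2q)+2mq^2e^{-L}=O(L^3\delta^2 q)$. $\square$

### 4.4 Completing the Proofs

For very small influence we need one more bound. It follows the reduction from support size of Ron and Tsur [20].

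**Lemma 4.7.** *There is a constant $\epsilon_1\in(0,1/64]$ such that $\epsilon_1$-testing $k$-juntas on functions of total influence at most $2\log_2k+2$ requires $\Omega(k/\log k)$ queries.*

*Proof.* We use the following theorem of Valiant and Valiant [23] (see also [11]). For some constant $c_1\in(0,1)$, it takes $\Omega(t/\log t)$ samples to distinguish distributions on a sufficiently large finite set that are supported on at most $t$ points from those with mass at least $c_1$ outside every set of $t$ points.

Let $b=\lceil2\log_2k\rceil$ and $t=k-b$. For each $a\in\{0,1\}^b$, let $\xi(a)$ be an independent sample. Define $f(a,u)=a_1\oplus\dots\oplus a_b\oplus u_{\xi(a)}$. Then $\mathbf I(f)\le b+1$, and each query can be answered with at most one new sample. If the support has at most $t$ points, then $f$ is a $k$-junta.

In the other case, note that the sets of size at most $t$ have VC dimension $t$, while $2^b\ge k^2$. By uniform convergence, with probability $1-o(1)$ each such set misses at least a $c_1/2$ fraction of the samples. A $k$-junta that reads every $a_i$ is then $c_1/4$-far from $f$. One that ignores some $a_i$ is $1/4$-far, because flipping $a_i$ changes $f$ with probability at least $1/2$. $\square$

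Finally we pass to smaller $\epsilon$. Given $f'$ and $y^*\in\{0,1\}^r$, a *gated version* of $f'$ is a function $f(y,x)$ that equals $f'(x)$ when $y=y^*$, and otherwise equals a constant determined by $y$ and $y^*$.

**Lemma 4.8.** *Fix a rule for these constants, and suppose that all resulting gated versions of functions in $\mathcal C'$ lie in $\mathcal C$. If $k$-juntas can be $\epsilon$-tested on $\mathcal C$ with $q$ non-adaptive queries, then $(k-r)$-juntas can be $2^r\epsilon$-tested on $\mathcal C'$ with $O(2^{-r}q)$ non-adaptive queries.*

*Proof.* If $f'$ is a $(k-r)$-junta, then $f$ is a $k$-junta. Suppose $f'$ is $2^r\epsilon$-far from $(k-r)$-juntas, and let $\psi$ be a $k$-junta.

If $\psi$ depends on every bit of $y$, then $\psi(y^*,\cdot)$ is a $(k-r)$-junta, so $\psi$ is $\epsilon$-far from $f$. Otherwise $\psi(y^*,\cdot)=\psi(y,\cdot)$ for some $y\ne y^*$. The function $f(y,\cdot)$ is constant, and so is $2^r\epsilon$-far from $f'$. By the triangle inequality, $\psi$ is again $\epsilon$-far from $f$.

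Run the tester on $f$ with $y^*$ uniform. In expectation it needs $2^{-r}q$ values of $f'$. Abort if it needs more than 100 times that many, and take a majority over a constant number of runs. $\square$

**Theorem 1.2 (restated).** *Let $2^{-k/2}\le\epsilon\le\epsilon_0$ and $I\ge C_0\,\epsilon\log(k/\epsilon)$. Non-adaptively $\epsilon$-testing $k$-juntas on functions of total influence at most $I$ requires $\Omega(Q(k,I,\epsilon)/\log k)$ queries.*

*Proof.* Let $r=\lfloor\log_2(\epsilon_1/\epsilon)\rfloor\le k/2$ and $J=2^{r-1}I=\Theta(I/\epsilon)$. For large $C_0$, we have $J\ge2r+2\log_2k+2$.

Gate with the constant $0$. If $\mathbf I(f')\le J$, then $\mathbf I(f)\le2^{-r}(J+2r)\le I$. By Lemma 4.8, a tester with $q$ queries gives an $\epsilon_1$-tester for $(k-r)$-juntas on functions of total influence at most $J$, with $O(\epsilon q)$ queries. We apply the earlier lemmas with $k-r$ in place of $k$.

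Lemma 4.7 gives $\epsilon q=\Omega(k/\log k)$. If $J\ge24\sqrt k$, also use Lemma 4.3 with $\ell=\min\{m,\lfloor J/12\rfloor\}$. With probability $1-o(1)$, the function (4) has total influence at most $3+9\ell\le J$. Lemma 4.2 then gives $\epsilon q=\Omega(\ell\sqrt m/\log m)$. In all cases,
$$\epsilon q=\Omega\Big(\frac{k+\min\{J,k\}\sqrt k}{\log k}\Big).\qquad\square$$

**Theorem 1.3 (restated).** *Let $2^{-k/2}\le\epsilon\le\epsilon_0$. The non-adaptive query complexity of $\epsilon$-testing $k$-juntas on monotone functions is $\tilde\Theta(\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\})$.*

*Proof.* The upper bound is Theorem 1.1 with $I=\sqrt k$.

For the lower bound, first let $k^{-1/2}\le\epsilon\le c_0/16$. Take $\delta=16\epsilon/c_0\in[p,1]$. With the gadget of Lemma 4.6, the function (4) is monotone. Lemma 4.2 gives $q=\Omega(k/(\epsilon^2\log^3k))$.

Now let $\epsilon<k^{-1/2}$. Choose $r\le k/2$ with $2^r\epsilon\in[2k^{-1/2},4k^{-1/2})$. Read $y$ as a binary integer, and gate with the constant $1$ when $y>y^*$ and $0$ when $y<y^*$. This preserves monotonicity. Lemma 4.8 and the first case, applied with $k-r$ and $2^r\epsilon$, give
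$$q=\Omega\big(2^rk^2/\log^3k\big)=\Omega\big(k^{3/2}/(\epsilon\log^3k)\big).\qquad\square$$

## 5 Conclusion

For constant $\epsilon$, the bound $k^{3/2}$ has two sources. A factor $\sqrt k$ comes from counting relevant variables by sampling. The other factor $k$ is the largest possible total influence, and it can be replaced by $\max\{I,\sqrt k\}$. Three questions remain.

**Open Problem 5.1.** *What are the correct powers of $\log k$ in our bounds?*

We have not tried to optimize the factor $\log^9k$ in the algorithm.

**Open Problem 5.2.** *How many non-adaptive queries are needed on monotone functions if $k$-juntas must always be accepted?*

The pool test can reject a junta whose relevant blocks are overrepresented in the pool, so our algorithm relies on two-sided error.

**Open Problem 5.3.** *Can $k$-juntas be tested on halfspaces with $\tilde O(k/\epsilon)$ non-adaptive queries?*

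Theorem 1.1 gives $\tilde O(k/\epsilon^2)$. The proof of Theorem 1.3 uses random DNFs and does not apply to halfspaces.
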